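# Simplifying Performance Bounds for the Greedy Algorithm: Approximate Submodularity at a Single Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm retains a performance guarantee when its objective is nonnegative and increasing but not submodular. Ajayi, Lee, and Schaefer (2019) show that the classical bound holds once a measure of the violation of submodularity is subtracted from the optimal value. Existing proofs of such bounds estimate the progress of every iteration and then combine the estimates. We give a proof that estimates one iteration, the one at which the greedy value is smallest relative to the classical approximation factor. It needs no auxiliary lemma, no induction over the iterations, and no linear program. The same argument yields both local bounds of Ajayi et al., with the violation measured at one greedy set instead of all of them. A facility location example shows that this can strictly improve the bounds.

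## 1 Introduction

Many combinatorial problems ask for a set of at most $K$ elements that maximizes a set function. The greedy algorithm builds a solution by repeatedly adding an element of largest marginal gain. Let $\Omega$ be a finite set, let $f:2^\Omega\to\mathbb R$, and write $f_s(A)=f(A\cup\{s\})-f(A)$. The function is *submodular* if $f_s(B)\le f_s(A)$ whenever $A\subseteq B$ and $s\notin B$. For nonnegative, increasing, submodular functions, Nemhauser et al. (1978) prove that $L$ greedy iterations attain at least the fraction $1-(1-1/K)^L$ of the optimal value.

Several authors have relaxed the assumption of submodularity. Krause and Cevher (2010) allow a uniform additive error in the defining inequality, and Zhou and Spanos (2016) use an additive submodularity index. Das and Kempe (2011) and Horel and Singer (2016) study multiplicative relaxations. Ajayi et al. (2019) give additive bounds, both global and local, that apply to every nonnegative, increasing function and allow $L\ne K$.

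The usual proof of a greedy bound has two stages. A telescoping sum compares each iteration with an optimal set. The resulting inequalities are then combined by an induction or a weighted sum.

In this paper, we prove the main theorem of Ajayi et al. (2019) by selecting an iteration whose inequality suffices by itself, so that nothing has to be combined. The telescoping sum is that of Nemhauser et al. (1978). Our contribution is the selection rule and the sharper localization that follows from it.

## 2 Greedy Algorithm Guarantees from a Single Iteration

Throughout, $f$ is nonnegative and increasing, $K\in\{1,\dots,|\Omega|\}$ is the cardinality parameter, and $L\in\{0,\dots,|\Omega|-1\}$ is the number of iterations. Let $\hat S_K$ maximize $f$ over sets of size at most $K$. The algorithm starts at $S_0=\emptyset$ and obtains $S_\ell$ by adding an element $s\notin S_{\ell-1}$ that maximizes $f_s(S_{\ell-1})$, with ties broken arbitrarily. Put $c_0=0$ and $c_\ell=1-(1-1/K)^\ell$ for $\ell\ge1$. Direct substitution gives

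$$Kc_\ell-(K-1)c_{\ell-1}=1\qquad(\ell\ge1).\tag{1}$$

We first review the bound and its existing proofs, and then describe our argument. Complete proofs are in the appendix.

### 2.1 Existing Bound and Proofs

The global metric records how much a marginal gain can grow when $k$ elements join a set of size $\ell$.

**Definition 1.** (Ajayi et al. 2019) The *pairwise violation* and the *submodularity violation* of $f$ are

$$d(\ell,k)=\max\{f_s(A\cup B)-f_s(A) : |A|=\ell,\ |B|=k,\ A\cap B=\emptyset,\ s\in\Omega\},$$

$$\Delta(L,K)=\max_{0\le\ell\le L}\ \sum_{k=0}^{K-1}d(\ell,k).$$

If $\ell+k>|\Omega|$, there is no eligible pair $(A,B)$ and we set $d(\ell,k)=0$. This is the convention Ajayi et al. use for their other additive metrics.

**Theorem 1.** (Ajayi et al. 2019, Theorem 1) *For every nonnegative, increasing $f$, and all $K$ and $L$ as above,*

$$f(S_L)\ge\Big[f(\hat S_K)-\min\{\Delta(L,K),f(\hat S_K)\}\Big]\Big[1-\Big(1-\frac1K\Big)^L\Big].$$

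**Remark 1.** In our copy of Ajayi et al. (2019), the display of this theorem omits the subtracted term. Their subsequent discussion and inequality (7) of their proof show that the statement above is intended. The term is necessary: for $f(S)=\mathbf 1[1\in S]+2\cdot\mathbf 1[\{2,3\}\subseteq S]$ on $\{1,2,3\}$, we have $f(S_2)=1$ and $f(\hat S_2)=2$.

The existing proofs rest on inequalities of the form

$$f(\hat S_K)-\Delta(L,K)\le Kf(S_\ell)-(K-1)f(S_{\ell-1}),\qquad \ell=1,\dots,L,\tag{2}$$

where the term $\Delta(L,K)$ is absent in the submodular case. Ajayi et al. turn (2) into an affine recurrence for the optimality gap. They solve it with three lemmas, two of which are inductions. Nemhauser et al. (1978) combine the submodular inequalities by linear programming, and Chakrabarty and Cote (2023, Section 2.4) take a weighted average of dual solutions, one for each iteration.

The shortest earlier route we know is the textbook one, which uses a single induction; its two ingredients appear as Claims 1 and 2 of Chakrabarty and Cote (2023). It adapts to Theorem 1 if $f(\hat S_K)-\Delta(L,K)$ takes the place of the optimal value. Each of these routes uses all $L$ inequalities in (2).

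### 2.2 Proposed Proof and the Critical Iteration

Theorem 1 is a lower bound on the ratio $f(S_L)/c_L$. It is easier to bound the smallest such ratio along the run.

**Definition 2.** Let $L\ge1$. An iteration $j\in\{1,\dots,L\}$ is *critical* if it attains

$$r=\min_{1\le\ell\le L}\frac{f(S_\ell)}{c_\ell}.$$

The curve $\ell\mapsto rc_\ell$ lies on or below the greedy values and touches them at $j$. By (1), the right-hand side of (2) at $\ell=j$ is therefore at most $r$, and $r\le f(S_L)/c_L$. Thus the single inequality with $\ell=j$ gives the theorem.

Taking an extreme ratio against a comparison sequence is an old device. It underlies discrete maximum principles and the eigenvalue bounds of Collatz (1942). For submodular functions, the weighted-average proofs also imply that some single iteration certifies the guarantee, but they reach that conclusion by first combining all the iterations. We do not know of an earlier proof that selects the iteration as in Definition 2.

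Compared with the proof of Ajayi et al., the selection removes the recurrence and all three lemmas. Compared with the textbook route, the saving in length is modest, because that route is already short and its inductive step uses the same identity (1). The simplification is that one substitution replaces the induction, and approximate submodularity is invoked at one greedy set rather than at $L$ of them.

### 2.3 Localizing Existing Bounds

Since the proof examines only $S_{j-1}$, violations at the other greedy sets play no role. To state this, we recall the local metrics. The quantity $\phi_f$ below is due to Zhou and Spanos (2016).

**Definition 3.** (Ajayi et al. 2019) For $A\subsetneq\Omega$, let

$$\hat d(A,k)=\max_{|B|=k,\ s\notin A}\big[f_s(A\cup B)-f_s(A)\big],\qquad \phi_f(A,B)=f(A\cup B)-f(A)-\sum_{s\in B}f_s(A).$$

For a nonempty collection $\mathcal C$ of proper subsets of $\Omega$, let

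$$\hat\Delta(\mathcal C,K)=\max_{A\in\mathcal C}\sum_{k=0}^{K-1}\hat d(A,k),\qquad \hat I(\mathcal C,K)=\max_{\substack{A\in\mathcal C,\ B\subseteq\Omega\setminus A\\ 2\le|B|\le K}}\phi_f(A,B),$$

with $\hat I(\mathcal C,K)=0$ if there is no eligible pair.

**Theorem 2.** *Let $L\ge1$, let $j$ be a critical iteration, and let $\mathcal C$ be any collection of proper subsets of $\Omega$ that contains $S_{j-1}$. Then*

*(a)* $\ f(S_L)\ge c_L\big[f(\hat S_K)-\min\{\hat\Delta(\mathcal C,K),f(\hat S_K)\}\big]$;

*(b)* $\ f(S_L)\ge\min\Big\{f(\hat S_K),\ c_L\big[f(\hat S_K)-\min\{\hat I(\mathcal C,K),f(\hat S_K)\}\big]\Big\}$.

The choice $\mathcal C=\mathcal C_L=\{S_0,\dots,S_L\}$ gives Theorems 3 and 5 of Ajayi et al. (2019). The choice $\mathcal C=\{S_{j-1}\}$ requires the local metric at one set instead of $L+1$ sets. That computation may still be expensive, but finding $j$ uses only values that the greedy algorithm has already computed.

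## 3 Illustrative Example: Cooperative Facility Location

We consider a small instance of the cooperative facility location problem of Ajayi et al. (2019), with four facilities and two clients. Facilities $1,2,3,4$ earn revenues $10,9,9,0$ from the first client and $0,0,0,6$ from the second. Each client is assigned to its most profitable open facility, and a bonus of $9$ is earned if facilities $2$ and $3$ are both open. Let $f(S)$ be the total earned by opening $S$, with $f(\emptyset)=0$, and take $K=L=2$.

The greedy sets are $S_1=\{1\}$ and $S_2=\{1,4\}$, with values $10$ and $16$. The optimal set is $\{2,3\}$, with value $18$.

Without the bonus, the objective is increasing and submodular. Hence $f_s(A\cup B)-f_s(A)\le9$ for all $A$, $B$, and $s$. Equality holds for $A=S_1$, $B=\{2\}$, and $s=3$. It follows that

$$\Delta(2,2)=\hat\Delta(\mathcal C_2,2)=\hat I(\mathcal C_2,2)=9,$$

and all three bounds of Ajayi et al. equal $\frac34(18-9)=6.75$.

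The ratios in Definition 2 are $20$ and $64/3$, so the first iteration is critical. No pair of facilities is worth more than the sum of its two individual values, and equality holds for $\{2,3\}$. Thus $\hat\Delta(\{\emptyset\},2)=0$, and Theorem 2 gives $f(S_2)\ge\frac34\cdot18=13.5$. This is the full classical guarantee, although $f$ is not submodular.

## 4 Conclusion

The greedy bound of Ajayi et al. (2019) follows from one telescoping sum, taken at the iteration that minimizes $f(S_\ell)/c_\ell$. This choice replaces the part of the usual analysis that combines the iterations. It also shows that the local bounds need the violation of submodularity at only one set, which can be identified from the greedy values.

## Appendix

**Proof of Theorem 1.** For $L=0$, the claim is $f(\emptyset)\ge0$. For $L\ge1$, let $j\in\{1,\dots,L\}$ minimize $f(S_j)/c_j$, and call the minimum $r$. Put $A=S_{j-1}$ and $\rho=f(S_j)-f(A)\ge0$. Then $f(S_j)=rc_j$ and $f(A)\ge rc_{j-1}$, the latter by minimality if $j>1$ and by nonnegativity if $j=1$. By (1),

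$$f(A)+K\rho=Kf(S_j)-(K-1)f(A)\le r\,[Kc_j-(K-1)c_{j-1}]=r.\tag{3}$$

For any $k$-element set $B$ disjoint from $A$ and any $s\notin A$, monotonicity, Definition 1, and the greedy choice give

$$0\le f_s(A\cup B)\le f_s(A)+d(j-1,k)\le\rho+d(j-1,k).\tag{4}$$

In particular, $\rho+d(j-1,k)\ge0$. This also holds when no such $B$ exists, since then $d(j-1,k)=0$. Add the at most $K$ elements of $\hat S_K\setminus A$ to $A$ one at a time. Bounding each gain by (4) and then using (3), we obtain

$$f(\hat S_K)\le f(A\cup\hat S_K)\le f(A)+\sum_{k=0}^{K-1}\big[\rho+d(j-1,k)\big]\le r+\Delta(L,K).\tag{5}$$

Since also $r\ge0$, we conclude that

$$f(S_L)\ge c_L\,r\ge c_L\big[f(\hat S_K)-\min\{\Delta(L,K),f(\hat S_K)\}\big].\qquad\square$$

**Proof of Theorem 2.** Define $r$, $A$, and $\rho$ as above for the given critical iteration, so that (3) holds and $A\in\mathcal C$.

(a) Let $0\le k\le K-1$. For every $k$-element set $B$ and every $s\notin A$, we have $0\le f_s(A\cup B)\le\rho+\hat d(A,k)$. Such $B$ and $s$ exist, so the right-hand side is nonnegative. Using this inequality in place of (4), the chain (5) becomes $f(\hat S_K)\le r+\hat\Delta(\mathcal C,K)$. The claim follows from $r\ge0$ and $f(S_L)\ge c_Lr$.

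(b) Let $B=\hat S_K\setminus A$. If $|B|\le1$, the greedy choice and monotonicity give $f(\hat S_K)\le f(A\cup B)\le f(S_j)\le f(S_L)$. Otherwise, $(A,B)$ is eligible in the definition of $\hat I(\mathcal C,K)$, and (3) gives

$$f(\hat S_K)\le f(A\cup B)=f(A)+\sum_{s\in B}f_s(A)+\phi_f(A,B)\le f(A)+K\rho+\hat I(\mathcal C,K)\le r+\hat I(\mathcal C,K).$$

The claim again follows from $r\ge0$ and $f(S_L)\ge c_Lr$. $\square$
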